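# A Short Proof of Bray's Theorem on Randomization and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bray's (2022) main theorem says that the dynamic programs Rust's (1997) randomized algorithm solves in polynomial time can be approximated by nearly memoryless ones, in which all but $O(\log d)$ of the $d$ state variables can each be exchanged for uniform noise. I prove this theorem using only Markov's inequality and the contraction property, and I reduce the $O(\log d)$ exceptional variables to one. I also show that the entropy lemma behind the original proof fails when utilities grow with $d$, and I give a short proof of it for bounded utilities.

*Keywords*: Markov decision process; curse of dimensionality; random Bellman operator; self-normalization.

## 1 Introduction

Bray (2022) identified a limit on the reach of Rust's (1997) random value iteration: whenever the algorithm succeeds with polynomially many sample points, it would give almost the same answer on a nearly memoryless problem. His proof, the only one I know, has two parts. The first combines the entropy chain rule, Pinsker's inequality, and two counting arguments to link bounded transition densities with near memorylessness. The second makes the density bounded by removing its spikes and placing their mass in a small cube that the sample is likely to miss.

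I show that the first part can be dropped. Rust's algorithm normalizes its weights, so, as in any self-normalized importance sampler, it cannot detect a rescaling of the density at the sample points. We can therefore extend Bray's idea of hiding mass from the sample, and hide nearly all of it. If we spread that mass evenly over a thin slab that constrains only the first coordinate, the other $d-1$ coordinates are almost uniform by construction.

Proposition 1 is the theorem, and its proof stands alone. Propositions 2 and 3 are complements concerning the entropy argument that the new proof bypasses.

## 2 Setup

I use Bray's model and definitions. References to his statements and proofs are to the manuscript dated December 22, 2021. The conventions are these:

- $\|\cdot\|$ is the supremum norm and $\|\cdot\|_1$ is the $L^1$ norm on $[0,1]^d$. Integrals are with respect to Lebesgue measure $\lambda$, so $\|\cdot\|_1\le\|\cdot\|$.
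- A sequence is *polynomially bounded* if its absolute value is at most some polynomial in $d$.
- All primitives are real-valued Borel functions.

There is one dynamic program for each $d\in\mathbb N$, with state space $[0,1]^d$. The action set $A$ and the discount factor $\beta\in[0,1)$ are common to all of them. Other objects depend on $d$, though I usually omit the subscript. Action $a$ in state $s$ earns utility $u_a(s)$, and the next state is drawn from the density $p_a(\cdot|s)$. The *value function* is the bounded solution of

$$V(s)=\max_{a\in A}\Big\{u_a(s)+\beta\int V(t)\,p_a(t|s)\,dt\Big\}.\tag{1}$$

The assumptions carry Bray's numbers. The theorem does not impose the first.

**Assumption 1.** *For some polynomially bounded $M_d$, we have $p_a(t|s)\le M_d$ for all $d,a,s,t$.*

**Assumption 2.** *We have $p_a(t|s)>0$ for all $d,a,s,t$.*

**Assumption 3.** *For some polynomially bounded $K_d\ge1$, we have $|u_a(s)|\le K_d$ for all $d,a,s$.*

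**Assumption 4.** *There are finitely many actions.*

## 3 Solving by Random Sampling

Rust's algorithm draws $b=b_d$ independent uniform points $m_1,\dots,m_b$ from $[0,1]^d$. Its target is the *Rust value function*, the bounded solution of

$$\hat V(s)=\max_{a\in A}\Big\{u_a(s)+\beta\,\frac{\sum_{j=1}^b\hat V(m_j)\,p_a(m_j|s)}{\sum_{j=1}^b p_a(m_j|s)}\Big\}.\tag{2}$$

The right sides of (1) and (2) are $\beta$-contractions in the supremum norm. Each equation thus has a unique bounded solution, reached by iterating from zero. The iteration shows that $\hat V$ is jointly measurable in the state and the sample, and that, whatever the transition density,

$$\|V\|\le R\quad\text{and}\quad\|\hat V\|\le R,\qquad\text{where } R\equiv K_d/(1-\beta).$$

**Definition 1.** *A sequence of programs is* weakly Rust solvable *if every $\epsilon>0$ admits polynomially bounded sample sizes with $\sup_d\mathrm E\|\hat V-V\|_1<\epsilon$. It is* strongly Rust solvable *if this holds with $\|\cdot\|$ in place of $\|\cdot\|_1$.*

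## 4 Near Memorylessness

Write $p_a(t|s)=\prod_{i=1}^d p_a^i(t_i|s,t_{<i})$, where $p_a^i$ is the conditional density of the $i$th coordinate given the earlier ones. Replacing the $i$th factor by $1$ gives another transition density,

$$p_a^{-i}(t|s)\equiv p_a(t|s)/p_a^i(t_i|s,t_{<i}),$$

under which $t_i$ is uniform regardless of $s$, $a$, and $t_{<i}$. Let $V^{-i}$ be its value function.

**Definition 2.** *State variable $i$ is* $\delta$-dependent *if $\|V^{-i}-V\|_1<\delta$. A sequence of programs is* nearly memoryless *if, for each $\delta>0$, only $O(\log d)$ variables fail to be $\delta$-dependent as $d\to\infty$.*

I underline objects that belong to a second sequence of programs.

**Definition 3.** *The second sequence* $\epsilon$-approximates *the first if $\sup_d\mathrm E\|\hat{\underline V}-V\|_1<\epsilon$ for some polynomially bounded sample sizes.*

**Proposition 1.** *Let a sequence of programs satisfy Assumptions 2–4 and be weakly or strongly Rust solvable. Then, for every $\epsilon>0$, some nearly memoryless sequence $\epsilon$-approximates it.*

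*Moreover, the approximating sequence can be chosen to differ from the original only in its transition densities, to satisfy Assumptions 1–4, and to obey*

$$\|\underline V^{-i}-\underline V\|\le\frac{2\beta}{(1-\beta)\,d}\qquad\text{for all } 2\le i\le d.\tag{3}$$

The first paragraph is Bray's Proposition 3. The second strengthens it: for any $\delta>0$ and all large $d$, at most one variable fails to be $\delta$-dependent.

Definition 3 concerns the approximating program's Rust value function, $\hat{\underline V}$. It does not require that program's exact value function, $\underline V$, to be close to $V$, and my construction relies on this freedom. The next result shows that, under Bray's hypotheses, any construction that alters only the transitions must rely on it.

**Proposition 2.** *There is a strongly Rust solvable sequence satisfying Assumptions 1–4 such that*

*(i) it is not nearly memoryless, and*

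*(ii) every nearly memoryless sequence that differs from it only in its transition densities has $\|\underline V-V\|_1\to\infty$.*

Part (i) is a counterexample to Bray's Lemma 2, which derives near memorylessness from Assumptions 1–4. The count of exceptional variables in his proof has order $K_d^3\log d$, and Assumption 3 lets $K_d$ grow. His truncation leaves my example unchanged once $b\ge2$, so the theorem in its stated generality needs a different construction. The lemma does hold for bounded utilities, which preserves his conclusion that a density bound restricts the original program itself.

**Proposition 3.** *If Assumptions 1–4 hold with $\sup_d K_d<\infty$, then the sequence is nearly memoryless.*

Bray's arguments also turn Bellman residuals into value function errors by applying the contraction bound in $L^1$. Bellman operators need not contract in that norm (see Munos and Szepesvári, 2008, on the conditions used for $L^p$ error bounds). The proofs below compare value functions state by state and integrate only at the end.

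## Proofs

*Proposition 1 Proof.* Under either form of solvability, we can choose polynomially bounded $b$ with $\sup_d\mathrm E\|\hat V-V\|_1<\epsilon/2$. Define a polynomially bounded number $N>1$, a slab, and a truncation level:

$$N\equiv dR+\frac{4R\,(b+|A|b^2)}{\epsilon},\qquad S\equiv\{t\in[0,1]^d: t_1\le 1/N\},\qquad h_a(s)\equiv\max\{N,\,p_a(s|s)\}.$$

The new transition density is

$$\underline p_a(t|s)\equiv\begin{cases}\dfrac1N\min\Big\{1,\dfrac{p_a(t|s)}{h_a(s)}\Big\}& t\notin S,\\[2ex] c_a(s)& t\in S,\end{cases}\tag{4}$$

where $c_a(s)$ makes the total mass one. The mass outside $S$ is at most $1/N<1$, and $\lambda(S)=1/N$. Hence $0<c_a(s)\le N$, and the new programs satisfy Assumptions 1–4.

*Step 1: The new sequence is nearly memoryless.* Let $i\ge2$. Given any $t_1\le1/N$, the density (4) is constant in $t_2,\dots,t_d$, so $\underline p_a^{\,i}=1$ on $S$. The probability densities $\underline p_a^{-i}(\cdot|s)$ and $\underline p_a(\cdot|s)$ therefore agree on $S$. They then have the same mass outside $S$, at most $1/N$, so their $L^1$ distance is at most $2/N$. Subtracting their Bellman equations gives

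$$\|\underline V^{-i}-\underline V\|\le\beta\,\|\underline V^{-i}-\underline V\|+2\beta R/N.$$

Since $N\ge dR$, this proves (3), and hence near memorylessness.

*Step 2: The algorithm rarely notices the change.* Fix a state $s$, use the same sample for both programs, and put $F\equiv\{s,m_1,\dots,m_b\}$. Call the sample *good* if

$$m_j\notin S\quad\text{and}\quad p_a(m_j|x)\le h_a(x)\qquad\text{for all } j\le b,\ a\in A,\ x\in F.$$

Fix $j$ and $a$. When $x=m_j$, the inequality holds by the definition of $h_a$. For each of the other $b$ choices of $x$, the point $m_j$ is uniform and independent of $x$, so $\mathrm E\,p_a(m_j|x)=1$. As $h_a\ge N$, Markov's inequality bounds the chance of a violation by $1/N$. Also $\Pr(m_j\in S)=1/N$. Thus

$$\Pr(\text{the sample is not good})\le\frac{b+|A|b^2}{N}\le\frac{\epsilon}{4R}.$$

For a good sample, we have

$$\underline p_a(m_j|x)=\frac{p_a(m_j|x)}{N h_a(x)}\qquad\text{for all } j\le b,\ a\in A,\ x\in F.$$

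The denominator does not depend on $j$, so it cancels in (2). Hence the restrictions of $\hat{\underline V}$ and $\hat V$ to $F$ are fixed points of the same contraction on $\mathbb R^F$, and so $\hat{\underline V}(s)=\hat V(s)$. For any other sample, these two values differ by at most $2R$. Therefore

$$\mathrm E\,|\hat{\underline V}(s)-\hat V(s)|\le\epsilon/2.$$

Integrating over $s$ and applying the triangle inequality gives $\sup_d\mathrm E\|\hat{\underline V}-V\|_1<\epsilon$. □

*Proposition 2 Proof.* Take a single action and $\beta=1/2$. Let $D\equiv[1/(2d),1]^d$, so that $\lambda(D)\ge1/2$ by Bernoulli's inequality. Set $u\equiv d^2\mathbf 1_D$. For every $s$, let $p(\cdot|s)$ be proportional to the function that equals $1$ on $D$ and $d^{-2}$ elsewhere. Then $0<p\le2$, so Assumptions 1–4 hold.

Let $\alpha$ be the fraction of sample points in $D$. Substitution in (1) and (2) confirms that

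$$V=u+d^2g(\lambda(D)),\qquad\hat V=u+d^2g(\alpha),\qquad\text{where } g(x)\equiv\frac{x}{x+d^{-2}(1-x)}.$$

We have $0\le g'\le d^2$ on $[0,1]$ and $\mathrm E|\alpha-\lambda(D)|\le1/\sqrt b$. Hence $\mathrm E\|\hat V-V\|\le d^4/\sqrt b$, and the sequence is strongly Rust solvable. Also $g(\lambda(D))\ge g(1/2)\ge1-d^{-2}$, so $V\ge u+d^2-1$.

Now take any transition density $\underline p$ and any $i$. Under $\underline p^{-i}$, coordinate $i$ is uniform in every future period, so each future state lies in $D$ with probability at most $1-1/(2d)$. Summing the discounted utilities gives $\underline V^{-i}\le u+d^2-d/2$. Consequently

$$\|\underline V^{-i}-V\|_1\ge d/2-1\qquad\text{for every } i.$$

Choosing $\underline p=p$ proves (i). If the underlined sequence is nearly memoryless, then for each large $d$ some $i$ has $\|\underline V^{-i}-\underline V\|_1<1$. This forces $\|\underline V-V\|_1>d/2-2$, which proves (ii). □

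*Proposition 3 Proof.* Choose $q\ge2$ with $\gamma\equiv\beta|A|^{1/q}<1$, and let $|\cdot|_q$ be the $\ell^q$ norm on $\mathbb R^d$. (Belomestny, 2026, Section 3.3, likewise uses a large exponent to absorb a maximum over actions.) Define vectors $e(s)$ and $\tau_a(s)$ by

$$e_i(s)\equiv|V^{-i}(s)-V(s)|,\qquad\tau_{ai}(s)\equiv\|p_a^{-i}(\cdot|s)-p_a(\cdot|s)\|_1.$$

The first estimate is Bray's. Pinsker's inequality states that $\|f-g\|_1^2\le2\int f\log(f/g)$ for probability densities $f$ and $g$. Because $p_a/p_a^{-i}=p_a^i$ and $\prod_ip_a^i=p_a$, it gives

$$\sum_i\tau_{ai}(s)^2\le2\sum_i\int p_a\log p_a^i\,dt=2\int p_a\log p_a\,dt\le2\log M_d.$$

Since $\tau_{ai}\le2$, it follows that $|\tau_a(s)|_q\le T\equiv2(\log M_d)^{1/q}$.

Subtracting the Bellman equations of $V^{-i}$ and $V$ gives

$$e_i(s)\le\beta\max_{a}\Big\{R\,\tau_{ai}(s)+\int e_i(t)\,p_a(t|s)\,dt\Big\}.$$

Raise this to the power $q$, bound the maximum by a sum, and add over $i$. With $W\equiv\sup_t|e(t)|_q<\infty$, Minkowski's inequality yields

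$$|e(s)|_q^q\le\beta^q\sum_a\Big|R\,\tau_a(s)+\int e(t)\,p_a(t|s)\,dt\Big|_q^q\le\gamma^q(RT+W)^q.$$

Hence $W\le\gamma RT/(1-\gamma)$. By Jensen's inequality,

$$\sum_i\|V^{-i}-V\|_1^q\le\int|e(s)|_q^q\,ds\le\Big(\frac{2\gamma R}{1-\gamma}\Big)^q\log M_d.$$

The right side is $O(\log d)$ because $R$ is bounded. Each variable that is not $\delta$-dependent contributes at least $\delta^q$ to the left side, so there are $O(\log d)$ of them. □
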